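# A Log-Squared Converse and Matching Achievability for Node Localization with Laplacian Positional Encodings on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized low-frequency Laplacian eigenvectors are a standard way to tell nodes apart, and existing theory credits $m$ of them with information linear in $m$. We ask how much they can carry on a tree, a planar graph or a surface mesh. Suppose that the spectrum doubles within polynomially many indices of the cutoff. We prove that, for most bin widths, all but a small fraction of the nodes share $\exp(O(\log^2 m))$ codes, whatever the size and the degrees of the graph. Trees attain this bound. Hence, when anchor distances leave polynomial ambiguity, the least spectral dimension at which localization can occur is $\exp(\Theta(\sqrt{\log n}))$. If the relative spectral gap and the bin width may be polynomially small, the sharp orders become $\log^3 m$ and $\exp(\Theta((\log n)^{1/3}))$. The proof shows that each single frequency maps the graph into a nonpositively curved disc with short boundary, and that a few frequencies determine all the others.

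## I. Introduction

A positional encoding is useful only to the extent that it gives different nodes different codes. Yan et al. [1] study this requirement for a hybrid code made of anchor distances and $m$ quantized Laplacian energies.

Both sides of their theory treat the eigenvectors as nearly independent coordinates. The converse counts every cell of an $m$-dimensional simplex. The achievability theorem uses $m$ independent Gaussian waves. Each eigenvector is then worth a fixed number of bits, and the relevant dimension is of order $\log n$.

However, many graphs on which these codes are used can be drawn on a surface. The dependency trees and grids in the experiments of [1] are examples. On such graphs, orthogonal eigenvectors need not behave like independent coordinates.

**Motivation.** This suggests the following question: *how much information can the first $m$ Laplacian eigenvectors carry about a node of a planar graph?*

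Dimension counting does not answer it. A planar graph can have exponential volume growth and unbounded degrees, and its spectral embedding need not look two-dimensional.

**Contributions.**

1. We prove a converse whose spectral budget does not depend on $n$. At bounded genus and fixed resolution it is $O(\log^2 M)$, where $M$ counts the eigenvalues below twice the cutoff (Theorem 6).
2. We construct unweighted trees that attain this budget, including its dependence on the spectral gap (Theorem 7).
3. We obtain a two-sided criterion at the scale $m=\exp(\Theta(\sqrt{\log n}))$, which exceeds every power of $\log n$ (Corollary 1).

## II. Literature Review

### A. Spectral Positional Encodings

Truncated spectral encodings are studied through expressivity in [3]. On random regular graphs, any fixed number of edge eigenvectors converge to independent Gaussian waves [4], which supports the linear rate of [1] on that family. On a fixed manifold, coarse Courant and Bézout theorems limit the complexity of eigenfunctions [5], with constants that depend on the metric.

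### B. Spectra and Distances on Surfaces

Higher eigenvalues of bounded-genus graphs are bounded in [6]. Lee, Oveis Gharan and Trevisan [7] partition the radial projection of the spectral embedding and localize eigenfunctions on the parts. Lemma 2 uses their technique, with the padded partitions of [8].

For the distance component, Joret and Rambaud [9] show that $k$ anchors in a planar graph produce $O(k\,\mathrm{diam}^4)$ profiles. Our converse is a spectral counterpart of that bound.

### C. Harmonic Discs and Metric Entropy

That saddle and harmonic surfaces are nonpositively curved is an idea going back to Alexandrov and Shefel'. Lemma 4 adapts the polyhedral argument of Petrunin and Stadler [10, Sections 4–6] to graph-harmonic maps. The root-path tree decomposition in Lemma 3 is classical [11], [12].

A cubed logarithm also appears in the metric entropy of Laplace transforms [13]. That result suggested the order of the extremal example here.

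### D. Relation to Closest Prior Work

The closest results are the image-size converses of [2] and [1]. The simplex-refined converse [1] has spectral budget $\log\binom{\lfloor L/\eta\rfloor+m}{m}$ and needs $L>m$ to be nontrivial. For $\eta\le1$ this budget is at least $m\log 2$, so it excludes localization only when $m=O(\log n)$.

We replace this linear budget by a polylogarithmic one and show that its order is optimal. We know of no earlier sublinear bound that is uniform over planar graphs, or over trees.

## III. Problem Formulation

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices and orientable genus $g$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of its normalized Laplacian, and let $\phi_1,\dots,\phi_n$ be any corresponding orthonormal eigenbasis. Following [1], set
$$X_m(v)=n\big(\phi_2(v)^2,\dots,\phi_{m+1}(v)^2\big),\qquad Z_{m,\eta}(v)=\lfloor X_m(v)/\eta\rfloor ,$$
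where the floor acts coordinatewise.

For an anchor list $\mathcal A$, let $D_{\mathcal A}(v)$ be the vector of distances from $v$ to the anchors, and let $D(G,\mathcal A)$ be the number of its values. The hybrid code is $F=(D_{\mathcal A},Z_{m,\eta})$. Its optimal localization error for a uniform source vertex is
$$\operatorname{Err}^*(F)=1-|\operatorname{Im}F|/n .$$
The probability that a uniform pair of distinct vertices collides under $F$ is denoted by $\kappa_{\mathrm H}$.

**Definition 1.** A pair $(M,\gamma)$ with $M<n$ and $0<\gamma\le1/2$ is *admissible* for $m$ if
$$\lambda_{m+1}\le(1-\gamma)\lambda_{M+1}.$$

This forces $M\ge m+1$, but it requires no gap between consecutive eigenvalues. For example, one may take $\gamma=1/2$ and let $M$ count the eigenvalues below $2\lambda_{m+1}$, provided this count is less than $n$.

Unless stated otherwise, $c$, $C$ and all implied constants are absolute and positive.

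## IV. Theoretical Analysis

The converse and the construction rest on the same count. One frequency reveals $O(\log m)$ bits about a vertex, and $O(\log m\,\log(2/\gamma))$ frequencies are effectively independent. All proofs are in Appendix A.

### A. A Converse on Surfaces

The geometric part holds for arbitrary conductances $c_{uv}>0$ and any positive probability measure $\pi$ on $V$. Put
$$\Delta f(v)=\frac1{\pi(v)}\sum_{u\sim v}c_{uv}\big(f(v)-f(u)\big),$$
$$\mathcal E(f)=\sum_{uv\in E}c_{uv}|f(u)-f(v)|^2,\qquad \|f\|^2=\sum_v\pi(v)|f(v)|^2 .$$
Let $f_1=1,f_2,\dots$ be orthonormal eigenfunctions of $\Delta$, with eigenvalues $\lambda_j$. Section III is the case $c_{uv}=1/(2|E|)$ and $\pi(v)=\deg v/(2|E|)$, where $\phi_j=\sqrt\pi f_j$.

Fix an admissible pair and write
$$\Lambda=\lambda_{M+1},\qquad \Phi=(f_1,\dots,f_{m+1}),\qquad \rho=|\Phi|\ge1,\qquad U=\Phi/\rho .$$
Give each edge $uv$ the length $|U(u)-U(v)|$, and let $\mathsf d$ be the resulting path pseudometric. Fix also a cellular embedding of $G$ in the closed orientable surface of genus $g$.

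**Lemma 2 (Few centers).** For every $R\ge1$ there is a nonempty set $Y\subseteq V$ with $|Y|\le2M/\gamma$ and
$$\sum_{v:\ \mathsf d(v,Y)>R}\pi(v)\rho(v)^2\le C(g+1)M\gamma^{-1}R^{-2/3}.$$

**Lemma 3 (Dirichlet skeleton).** For every rooted spanning tree $T$ there is a connected subgraph $\Gamma$ made of the root, at most $3M+4g$ root paths of $T$, and $2g$ further edges, such that:

1. the complement of $\Gamma$ in the surface is an open disc;
2. $\mathcal E(f)\ge\Lambda\|f\|^2$ whenever $f$ vanishes on $V(\Gamma)$.

**Lemma 4 (Harmonic discs).** Let $\Gamma$ be a connected subgraph whose complement in the surface is an open disc. Suppose that $h:V\to\mathbb R^k$ satisfies
$$\sum_{u\sim v}a_{vu}\big(h(u)-h(v)\big)=0\qquad(v\notin V(\Gamma))$$
for some weights $a_{vu}>0$. Put $\ell=\sum_{uv\in E(\Gamma)}|h(u)-h(v)|$. Then, for every $\varepsilon>0$, the set $h(V)$ is covered by at most $(1+2\ell/\varepsilon)^2$ balls of radius $\varepsilon$.

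The coordinates of $\Phi$ solve different equations, so Lemma 4 does not apply to $\Phi$ itself. Interpolation in the eigenvalue removes this obstacle.

**Theorem 5 (Covering the spectral embedding).** Let $0<\varepsilon\le1/2$. Outside a set of $\pi$-measure at most $\varepsilon$, the values of $\Phi$ lie in at most
$$\exp\Big(C\log^2\frac{(g+1)M}{\gamma\varepsilon}\,\log\frac2\gamma\Big)$$
Euclidean balls of radius $\varepsilon$.

We now return to the code of Section III.

**Theorem 6 (Surface converse).** Let $(M,\gamma)$ be admissible for $m$, and let $0<\eta_0\le1$ and $0<\delta\le1/2$. Put
$$\mathcal B=C\log^2\frac{(g+1)M}{\gamma\eta_0\delta}\,\log\frac2\gamma .\tag{1}$$
For all $\eta\in[\eta_0,2\eta_0]$ outside a set of measure at most $\delta\eta_0$, the code $Z_{m,\eta}$ takes at most $e^{\mathcal B}$ values on some set of at least $(1-\delta)n$ vertices. For these $\eta$ and every anchor list,
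$$\operatorname{Err}^*(F)\ge1-\delta-\frac{D(G,\mathcal A)e^{\mathcal B}}n,\qquad \kappa_{\mathrm H}\ge\frac1{4D(G,\mathcal A)e^{\mathcal B}}-\frac1n .\tag{2}$$

### B. Achievability on Trees

**Theorem 7 (Extremal trees).** There is $c_0>0$ with the following property. For all sufficiently large $m$ and all $\gamma\in[m^{-1/200},1/2]$, there is an unweighted tree with a list $\mathcal A$ of two anchors such that:

1. $\log n\asymp\log^2m\,\log(2/\gamma)$ and $D(G,\mathcal A)\le m^C\sqrt n$;
2. $\lambda_1,\dots,\lambda_{m+1}$ are simple, and $(m+1,\gamma)$ is admissible;
3. $\operatorname{Err}^*(F)\le Cm^{-1/64}$ for every $0<\eta\le c_0\gamma^2$.

On these trees, $Z_{m,\eta}$ takes at least $n^{1/2-o(1)}$ values on every set containing half of the vertices. Thus (1), with $\delta=1/2$ and $\eta_0=c_0\gamma^2/2$, is sharp up to the constant $C$ throughout this range of $\gamma$.

### C. Two-Sided Localization Criterion

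**Corollary 1.** Fix $g\ge0$, $a\ge1$ and $0<\varepsilon<1/2$. Consider sequences with $n\to\infty$, genus at most $g$, $D(G,\mathcal A)\le n^{1-\varepsilon}$, and an admissible pair with $M\le(m+1)^a$. Distinguish two regimes:

- $\gamma=1/2$ and $\eta_0\le c_0/8$ is fixed, in which case put $s=1/2$;
- $\gamma\ge(m+1)^{-a}$ and $(m+1)^{-a}\le\eta_0\le1$, in which case put $s=1/3$.

In each regime there are constants $c_1,C_1>0$, depending only on the fixed parameters, for which the following hold.

1. If $\log m\le c_1(\log n)^s$, then $\operatorname{Err}^*(F)\to1$ uniformly over all but a vanishing fraction of $\eta\in[\eta_0,2\eta_0]$.
2. Some such sequence of trees has $\log m\le C_1(\log n)^s$ and $\operatorname{Err}^*(F)\to0$ uniformly over $\eta\in[\eta_0,2\eta_0]$.

By [9], the hypothesis on $D(G,\mathcal A)$ holds for every choice of at most $n^{1-2\varepsilon}$ anchors in a large planar graph of diameter at most $n^{\varepsilon/5}$.

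## V. Worked Examples

*Grids.* The square grid has $\lambda_{j+1}\asymp j/n$, so $(Cm,1/2)$ is admissible for $m\le cn$. The budget (1) is then $O(\log^2(m/(\eta_0\delta)))$.

*The topological hypothesis is needed.* Take the Hamming graph on $\{1,2,3\}^t$ with $t\ge2$, and let $m=2t$. Here $\lambda_{m+2}=2\lambda_{m+1}$, so $(m+1,1/2)$ is admissible. With $a=(1,2,-3)$, the eigenbasis may be chosen to contain multiples of the functions $x\mapsto a_{x_i}$. Their energies take the values $3/14$, $12/14$ and $27/14$. Hence $Z_{m,\eta}$ separates all $3^{m/2}$ vertices for every $\eta\le1/2$.

*The spectral hypothesis is needed.* Label the leaves of a star by $\{1,2,3\}^m$. The same functions, extended by zero at the center, may serve as $\phi_2,\dots,\phi_{m+1}$, and they separate all $3^m$ leaves. Here the only admissible value of $M$ is $n-1$.

## VI. Conclusions and Limitations

### A. Discussions

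On a surface, low-frequency eigenvectors are highly redundant as identifiers unless many eigenvalues cluster at the cutoff. The largest possible information is attained on trees with many different branches. Their nodes are recognized by how each branch responds to different frequencies.

### B. Limitations

Theorem 6 omits a small set of bin widths, at which many energies lie close to a bin boundary. The constants are not optimized, so the bounds say nothing at the size of a typical sentence tree. The extremal trees have vertices of large degree, and sharpness in $\gamma$ is proved for $\eta\le c_0\gamma^2$. No experiments are reported.

### C. Future Extensions

We do not know whether Theorem 5 extends to all proper minor-closed classes, or what its optimal dependence on $g$ is.

## References

[1] Z. Yan, Y. Li, H. Li, Z. Xie, C. Liu, Z. Tu and Y. Wang, "Converse and collision-based achievability for node localization with hybrid distance-spectral graph positional encodings," arXiv:2608.30152, 2026.

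[2] Z. Yan, Z. Xie, C. Liu, Y. Lv and R. Duan, "Information-theoretic limits of node localization under hybrid graph positional encodings," arXiv:2603.25030, 2026.

[3] J. Flora, M. Black, W.-K. Wong and A. Nayyeri, "Understanding truncated positional encodings for graph neural networks," arXiv:2606.13671, 2026.

[4] Y. He, J. Huang and H.-T. Yau, "Gaussian waves and edge eigenvectors of random regular graphs," arXiv:2502.08897, 2025.

[5] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin and V. Stojisavljević, "Coarse nodal count and topological persistence," preprint, 2022.

[6] J. Kelner, J. Lee, G. Price and S.-H. Teng, "Metric uniformization and spectral bounds for graphs," *Geom. Funct. Anal.*, vol. 21, 2011.

[7] J. Lee, S. Oveis Gharan and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, vol. 61, 2014.

[8] I. Abraham, C. Gavoille, A. Gupta, O. Neiman and K. Talwar, "Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs," *STOC*, 2014; arXiv:1311.3048.

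[9] G. Joret and C. Rambaud, "Neighborhood complexity of planar graphs," arXiv:2302.12633, 2023.

[10] A. Petrunin and S. Stadler, "Metric-minimizing surfaces revisited," *Geom. Topol.*, vol. 23, 2019; arXiv:1707.09635.

[11] N. Robertson and P. Seymour, "Graph minors. III. Planar tree-width," *J. Combin. Theory Ser. B*, vol. 36, 1984.

[12] D. Eppstein, "Dynamic generators of topologically embedded graphs," *SODA*, 2003.

[13] F. Gao, W. Li and J. Wellner, "How many Laplace transforms of probability measures are there?" *Proc. Amer. Math. Soc.*, vol. 138, 2010.

[14] M. Floater, "One-to-one piecewise linear mappings over triangulations," *Math. Comp.*, vol. 72, 2003.

[15] M. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[16] R. Horn, "On Fenchel's theorem," *Amer. Math. Monthly*, vol. 78, 1971.

## Appendix A. Theoretical Derivations

We use four published results.

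- **(P1) Padded partitions** [8, Theorem 3]. Let a $K_r$-minor-free graph have nonnegative edge lengths, and let $R>0$. There is a random partition into parts of diameter at most $R$ in the path metric such that each ball of radius $t$ fails to lie in one part with probability at most $Crt/R$. Edges of length zero are contracted first. For genus $g$, Euler's formula allows $r\le C(g+1)$.
- **(P2) Tutte's theorem** [14]. Map the boundary vertices of a simplicial disc, in order, to the corners of a strictly convex polygon. Map each interior vertex to a convex combination of all its neighbors, with positive coefficients. Then the piecewise linear extension is injective.
- **(P3) The link condition** [15, II.5.4, II.5.6, II.2.2]. A disc glued from finitely many Euclidean triangles, with angle sum at least $2\pi$ at each interior vertex, is CAT(0). In particular its geodesics are unique, and the distance between two constant-speed geodesics is convex.
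- **(P4) The hemisphere lemma** [16]. A closed curve of length less than $2\pi$ on a unit sphere lies in an open hemisphere.

### A. Proofs for the Surface Converse

#### 1) Proof of Lemma 2

Put $\mathcal G(\chi)=\sum_{uv\in E}c_{uv}\rho(u)\rho(v)|\chi(u)-\chi(v)|^2$. The identity
$$|\Phi(u)-\Phi(v)|^2=(\rho(u)-\rho(v))^2+\rho(u)\rho(v)|U(u)-U(v)|^2$$
and orthonormality give
$$\mathcal E(\rho)+\mathcal G(U)=\mathcal E(\Phi)\le M\Lambda,\qquad\|\rho\|^2\le M.\tag{3}$$
For a real function $\chi$, the eigenvalue equation gives
$$\mathcal E(\chi f_j)=\lambda_j\|\chi f_j\|^2+\sum_{uv\in E}c_{uv}f_j(u)f_j(v)(\chi(u)-\chi(v))^2 .$$
Summing over $j\le m+1$ yields
$$\mathcal E(\chi\Phi)\le(1-\gamma)\Lambda\|\chi\rho\|^2+\mathcal G(\chi).\tag{4}$$

Apply (P1) to $\mathsf d$ with $t=R^{1/3}$. Call a vertex *padded* if its $t$-ball lies in its part. Fix a partition in which the unpadded vertices have $\pi\rho^2$-mass at most $C(g+1)Mt/R$.

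Call a part $P$ *heavy* if $\sum_{i\le M}\|f_i\mathbf 1_P\|^2>\gamma/2$, and *light* otherwise. There are at most $2M/\gamma$ heavy parts. Let $Y$ contain one vertex from each, or one arbitrary vertex if there are none.

If $f$ is supported on a light part, Cauchy–Schwarz gives $\sum_{i\le M}\langle f,f_i\rangle^2\le\frac\gamma2\|f\|^2$. Hence $\mathcal E(f)\ge(1-\gamma/2)\Lambda\|f\|^2$. Apply this to the coordinates of $\chi_P\Phi$, where $\chi_P=\min\{1,\mathsf d(\cdot,V\setminus P)/t\}$. With (4) we obtain
$$\tfrac\gamma2\Lambda\|\chi_P\rho\|^2\le\mathcal G(\chi_P).$$
Each $\chi_P$ is $1/t$-Lipschitz, and at most two of them vary across any edge. By (3), $\sum_P\mathcal G(\chi_P)\le2M\Lambda/t^2$. So the padded vertices of light parts have $\pi\rho^2$-mass at most $4M/(\gamma t^2)$.

Every vertex with $\mathsf d(v,Y)>R$ lies in a light part. Adding the padded and unpadded masses proves the lemma. ∎

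#### 2) Proof of Lemma 3

Choose a spanning tree of the dual graph that crosses no edge of $T$. By Euler's formula, the set $E_0$ of edges used by neither tree has size $2g$. Cutting the surface along $T\cup E_0$ produces a polygon whose corners are copies of vertices of $G$. The other edges become noncrossing diagonals. Extend them to a triangulation of the polygon, whose triangles form a tree under adjacency.

Let $S_0$ consist of the root and the root paths of all endpoints of $E_0$. Give each triangle a *bag*, consisting of $S_0$ and the root paths of its three corners. Every edge lies in a bag.

If $v\notin S_0$, then $v$ and its descendants are joined to the rest of $T\cup E_0$ by one edge. Their copies are therefore consecutive corners of the polygon, so the bags containing $v$ form a subtree. It follows that the bags meeting any connected vertex set form a subtree.

Call a connected set *slow* if it supports a function with $\mathcal E(f)<\Lambda\|f\|^2$. Slow sets with disjoint subtrees are disjoint and nonadjacent. If there were $M+1$ of these, their functions would span an $(M+1)$-dimensional space with Rayleigh quotient below $\lambda_{M+1}$, which is impossible.

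A family of subtrees with no $M+1$ disjoint members is met by $M$ nodes. Indeed, one can repeatedly select the top node of a member whose top is deepest, and discard the members containing it.

Let $S$ be the union of $S_0$ and the selected bags, and put $\Gamma=T[S]\cup E_0$. No component of $G-S$ is slow, which proves property 2. The graph $\Gamma$ arises from $T\cup E_0$ by repeatedly deleting leaves, which proves property 1. ∎

#### 3) Proof of Lemma 4

Put $S=V(\Gamma)$. Deleting a thin open neighborhood of $\Gamma$ leaves a closed disc $\mathbb D$ containing $V\setminus S$. Discard the edges with both ends in $S$. Place a boundary vertex where each remaining edge crosses $\partial\mathbb D$, and three more each time $\partial\mathbb D$ passes a vertex of $S$.

Give every boundary vertex the value of $h$ at the corresponding vertex of $S$. The boundary follows each edge of $\Gamma$ twice, so these values trace a closed polygon of length $2\ell$.

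Complete this connected plane graph to a simplicial triangulation by placing a ring of new vertices and a central vertex in each face. For $\sigma>0$, assign weights as follows. At an old interior vertex, old edges keep their weights and new edges get weight $\sigma$. At a new interior vertex, all weights are $1$.

Let $h_\sigma$ be the harmonic extension of the boundary values. By the maximum principle and uniqueness for the original Dirichlet problem, $h_\sigma\to h$ at the old vertices as $\sigma\to0$. Let $\tau_\sigma$ be the map of (P2) for the same weights, with boundary vertices on the unit circle.

By (P2), the piecewise linear map $\tilde h=(h_\sigma,\sigma\tau_\sigma)$ has nondegenerate triangles. Give $\mathbb D$ the metric obtained by gluing them. Then $\tilde h$ is $1$-Lipschitz, and $\partial\mathbb D$ has length $\ell'\le2\ell+2\pi\sigma$.

At an interior vertex, the edge directions form a closed spherical polygon whose length is the angle sum. A positive combination of these directions vanishes, so they lie in no open hemisphere. By (P4) the angle sum is at least $2\pi$. By (P3), $\mathbb D$ is CAT(0).

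Let $\beta:[0,1]\to\partial\mathbb D$ traverse the boundary at constant speed. Let $H(s,t)$ be the point at fraction $t$ along the geodesic from $\beta(0)$ to $\beta(s)$. By convexity, $H$ is $\ell'$-Lipschitz in each variable. It is a null-homotopy of the boundary, so it is onto $\mathbb D$.

Divide $[0,1]^2$ into $K^2$ equal squares, where $K=\lfloor2\ell/\varepsilon\rfloor+1$. Their images under $\tilde h\circ H$ lie in balls of radius $\ell'/K$ and cover $\tilde h(\mathbb D)$. Since $2\ell/K<\varepsilon$, projecting to $\mathbb R^k$ and taking $\sigma$ small proves the lemma. ∎

#### 4) Proof of Theorem 5

Put $B=(g+1)M/(\gamma\varepsilon)$ and $\|f\|_*=\|f\|+\sqrt{\mathcal E(f)/\Lambda}$.

*Step 1: a cutoff.* Take $Y$ from Lemma 2, and set $\chi=\min\{1,(2-\mathsf d(\cdot,Y)/R)_+\}$. By (3), $\mathcal G(1-\chi)\le M\Lambda/R^2$. Lemma 2 and (4) then give
$$\|(1-\chi)\Phi\|_*^2\le CBR^{-2/3}.\tag{5}$$
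We take $R$ to be a sufficiently large absolute power of $B$.

*Step 2: a short skeleton.* Take a $\mathsf d$-shortest-path forest rooted at $Y$. Join its components by $|Y|-1$ edges to obtain a spanning tree $T$, and root $T$ arbitrarily. Put $b=\chi U$, so that $|b|\le1$ and
$$|b(u)-b(v)|\le|\chi(u)-\chi(v)|+\min\{\chi(u),\chi(v)\}\,|U(u)-U(v)| .$$
Along a forest path starting in $Y$, the function $\chi$ is nonincreasing and vanishes from distance $2R$ on. The total variation of $b$ along such a path is therefore at most $2R+1$.

A root path of $T$ is covered by at most $2|Y|$ such paths and $|Y|-1$ joining edges. So $b$ has variation at most $8|Y|R$ along it. On the skeleton $\Gamma$ of Lemma 3 we obtain
$$\sum_{uv\in E(\Gamma)}|b(u)-b(v)|\le8(3M+4g)|Y|R+4g\le B^C.\tag{6}$$

*Step 3: one frequency.* Let $W=V\setminus V(\Gamma)$, and let $\Delta_W$ be the Dirichlet restriction of $\Delta$ to $W$. By Lemma 3, its spectrum lies in $[\Lambda,\infty)$.

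For $0\le z\le(1-\gamma)\Lambda$, let $\mathsf E_zf$ be the unique function that equals $f$ on $V(\Gamma)$ and satisfies $(\Delta-z)\mathsf E_zf=0$ on $W$. Then
$$(\mathsf E_zf)|_W=\Delta_W(\Delta_W-z)^{-1}(\mathsf E_0f)|_W .\tag{7}$$
Since $\Lambda\|f-\mathsf E_0f\|^2\le\mathcal E(f-\mathsf E_0f)\le\mathcal E(f)$, it follows that
$$\|\mathsf E_0f\|\le\|f\|_*,\qquad\|\mathsf E_zf\|\le\|f\|_*/\gamma .\tag{8}$$

Put $p_z=\mathsf E_z\rho$. The operator in (7) equals $\sum_{k\ge0}z^k\Delta_W^{-k}$, and $\Delta_W^{-1}$ has nonnegative entries. Hence $p_z\ge1$. By (3) and (8), $\|p_z\|\le2\sqrt M/\gamma$.

The quotient $h_z=\mathsf E_z(\chi\Phi)/p_z$ equals $b$ on $V(\Gamma)$. Its numerator and denominator solve the same equation on $W$, so
$$\sum_{u\sim v}c_{uv}\,p_z(u)\big(h_z(u)-h_z(v)\big)=0\qquad(v\in W).$$
In particular $|h_z|\le1$. By Lemma 4 and (6), for every $0<\alpha\le1$ the set $h_z(V)$ is covered by $B^C/\alpha^2$ balls of radius $\alpha$.

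*Step 4: interpolation.* Cover $[0,(1-\gamma)\Lambda]$ by $J=O(\log(2/\gamma))$ subintervals $I$ with $|I|\le\frac12\operatorname{dist}(I,\Lambda)$. Put $K=\lceil C\log B\rceil$ equally spaced nodes $z_1,\dots,z_K$ on each, including its endpoints.

For $\lambda\in I$, the Lagrange coefficients satisfy $|a_i(\lambda)|\le\binom{K-1}{i-1}$ and $\sum_ia_i(\lambda)=1$. For $x\ge\Lambda$, the interpolation error is exactly
$$\frac x{x-\lambda}-\sum_ia_i(\lambda)\frac x{x-z_i}=\frac x{x-\lambda}\prod_i\frac{\lambda-z_i}{x-z_i},$$
which has modulus at most $2^{-K}/\gamma$.

For $j\le m+1$, use the nodes of an interval containing $\lambda_j$ to define
$$\hat f_j=\sum_ia_i(\lambda_j)\,\mathsf E_{z_i}(\chi f_j).$$
Since $f_j=\mathsf E_{\lambda_j}f_j$, equations (7) and (8) and the spectral theorem give
$$\|f_j-\hat f_j\|\le\gamma^{-1}\big(\|(1-\chi)f_j\|_*+2^{-K}\|\chi f_j\|_*\big).$$
We have $\|f_j\|_*\le2$. By (5), the constants in $R$ and $K$ can be chosen so that $\hat\Phi=(\hat f_j)_j$ satisfies $\|\Phi-\hat\Phi\|^2\le\varepsilon^3/32$.

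*Step 5: counting.* By Markov's inequality, outside a set of $\pi$-measure at most $\varepsilon$ we have $|\Phi-\hat\Phi|\le\varepsilon/4$ and $p_z\le B^C$ at all $JK$ nodes.

For each node $z$, round $p_z$ and use the cover of $h_z(V)$ from Step 3. This splits the remaining vertices into $B^{O(1)}$ classes, on each of which $\mathsf E_z(\chi\Phi)=p_zh_z$ varies by at most $\varepsilon2^{-K}/(2M)$.

The common refinement has $B^{O(JK)}$ classes. Since $\sum_i|a_i|\le2^K$, on each class $\hat\Phi$ varies by at most $\varepsilon/2$, and $\Phi$ by at most $\varepsilon$. ∎

#### 5) Proof of Theorem 6

Apply Theorem 5 with $\varepsilon=\delta^3\eta_0/(256(g+1)M^2)$. By Euler's formula, the average degree $\bar d$ is at most $6(g+1)$. Since $\pi(v)\ge1/(n\bar d)$, the exceptional set has at most $\delta n/4$ vertices.

Put $y(v)=\sqrt{n\pi(v)}\,\Phi(v)$, so that $X_m(v)_j=y_{j+1}(v)^2$. Discard also the vertices with $n\pi(v)>8/\delta$ or $|y(v)|^2>8M/\delta$. By Markov's inequality there are at most $\delta n/4$ of them.

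Group the remaining vertices by covering ball and by degree. Their degrees are at most $8\bar d/\delta$, so there are at most $e^{\mathcal B}$ groups. Within a group, each energy varies by at most
$$32\varepsilon\sqrt M/\delta\le\alpha:=\delta^2\eta_0/(8M).$$
Call $v$ *critical* for $\eta$ if one of its energies is within $\alpha$ of a positive multiple of $\eta$. Noncritical vertices in the same group have the same spectral code.

Fix $x\ge0$. For each $k\ge1$, the widths $\eta\in[\eta_0,2\eta_0]$ with $|x-k\eta|\le\alpha$ have measure at most $2\alpha/k$. If $k_0$ is the least $k$ that occurs, every other such $k$ is at most $2k_0$. The total measure is thus at most $4\alpha$.

For uniform $\eta$, the expected fraction of critical vertices is therefore at most $4\alpha m/\eta_0\le\delta^2/2$. It exceeds $\delta/2$ with probability at most $\delta$. This proves the first assertion.

On the retained vertices, $F$ takes at most $D(G,\mathcal A)e^{\mathcal B}$ values, which gives the error bound in (2). If $s_i$ are the fiber sizes of $F$, then $\kappa_{\mathrm H}\ge n^{-2}\sum_is_i^2-1/n$. Cauchy–Schwarz gives the collision bound. ∎

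### B. Proofs for Achievability on Trees

The notation of this subsection is local. Put $N=m+1$ and $L=\lfloor N^{1/16}\rfloor$. All estimates are for large $m$, so that $\gamma\ge L^{-1/10}$.

Define *test points* by $y_1=1/8$ and
$$\operatorname{artanh}(y_{i+1}^2)=\operatorname{artanh}(y_i^2)+\tau,\qquad\tau=25/\log L .$$
Let $r$ be the last index with $y_r\le1-3\gamma/2$. Then $r\asymp\log L\,\log(2/\gamma)$, and $y_{i+1}-y_i\ge\gamma\tau/2$ for $i<r$.

A *type* is a vector $w\in\{1,\dots,\lfloor L^{1/4}\rfloor\}^r$. The number $\nu$ of types satisfies $\log\nu\asymp\log^2m\,\log(2/\gamma)$. Set
$$\ell_i(w)=\lfloor Ly_i\rfloor+w_i,\qquad\Theta_w(u)=\sum_{i=1}^r\tan\frac{\pi\ell_i(w)u}{2L}.$$
For each $w$, the numbers $\ell_i(w)$ are distinct integers in $[L/8,L]$.

#### 1) Separation of frequency responses

**Lemma 8.** If $w\ne w'$, then $|\Theta_w(y_k)-\Theta_{w'}(y_k)|\ge L^{-3/2}$ for some $k$.

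*Proof.* By the mean value theorem,
$$\Theta_w(y_k)-\Theta_{w'}(y_k)=\frac{\pi y_k}{2L}\sum_i(K_{ki}+e_{ki})(w_i-w_i'),\qquad K_{ki}=\sec^2\frac{\pi y_ky_i}2,$$
where $|e_{ki}|\le C\gamma^{-3}L^{-3/4}$. Hence the matrix $e$ has operator norm at most $L^{-1/4}$.

The expansion $\tan(\pi s/2)=\frac4\pi\sum_{k\ge0}s/((2k+1)^2-s^2)$ shows that every even Taylor coefficient of $\sec^2(\pi s/2)$ is at least $1$. With $z_i=y_i^2$, it follows that
$$K\succeq P:=\Big[\frac1{1-z_kz_i}\Big]_{k,i}.$$
Cauchy's determinant formula gives
$$(P^{-1})_{ii}=(1-z_i^2)\prod_{k\ne i}\Big(\frac{1-z_iz_k}{z_i-z_k}\Big)^2\le\prod_{k\ge1}\coth^4(k\tau)\le e^{\pi^2/(2\tau)}\le L^{1/5},$$
where we used $\int_0^\infty\log\coth t\,dt=\pi^2/8$.

The least eigenvalue of $K$ is thus at least $1/\operatorname{tr}P^{-1}\ge2L^{-1/4}$. Some coordinate of $(K+e)(w-w')$ therefore has modulus at least $L^{-1/4}/\sqrt r$. Since $y_k\ge1/8$, the lemma follows. ∎

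#### 2) Proof of Theorem 7

*Step 1: the tree.* Start with a path $0,1,\dots,2N$, whose two ends are the anchors. Call the vertex $2x-1$ *hub* $x$, for $1\le x\le N$.

At each hub attach one *arm* of each type $w$. The arm is a stem of $q$ edges ending in a fork, from which $r$ paths (*legs*) of $q\ell_1(w),\dots,q\ell_r(w)$ edges start. The integer $q$ is chosen in Step 3.

*Step 2: solutions on an arm.* Let $0\le u\le\bar u:=1-\gamma/4$, and write
$$\theta=\frac{\pi u}{2L},\qquad\vartheta=\frac\theta q,\qquad\lambda(u)=1-\cos\vartheta,\qquad H_w=\cos\theta-\Theta_w\sin\theta .$$
Since $\Theta_w\le Cr/\gamma$, we have $1/2\le H_w\le1$.

The equation $\Delta f=\lambda(u)f$ says that the neighbors of $v$ have average value $f(v)\cos\vartheta$. For a vertex $v$ of an arm, at distance $t$ from its fork, put
$$\psi_v(u)=\begin{cases}(\cos t\vartheta-\Theta_w\sin t\vartheta)/H_w&\text{on the stem},\\[2pt](\cos t\vartheta+\tan(\ell\theta)\sin t\vartheta)/H_w&\text{on a leg of }q\ell\text{ edges}.\end{cases}\tag{9}$$
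This function equals $1$ at the hub. It solves the equation at all other vertices of the arm, including the fork and the tips. The numerator on a leg equals $\cos(\ell\theta-t\vartheta)/\cos\ell\theta$, and (9) gives
$$1\le\psi_v\le C/\gamma,\qquad|\psi_v'|\le C/\gamma^2 .\tag{10}$$

At the stem vertex next to the hub, the value is $\cos\vartheta+T_w\sin\vartheta$, where $T_w=\tan(\theta+\arctan\Theta_w)$. The function $T_w$ does not depend on $q$, and it satisfies
$$T_w(0)=0,\qquad T_w\le Cr/\gamma,\qquad T_w'\ge\Theta_w'\ge cr .\tag{11}$$

*Step 3: the low spectrum.* Let $0\le j<N$ and $\xi=\pi j/N$. Define
$$f(v)=\cos\big(\xi(x-\tfrac12)\big)\psi_v(u)\quad\text{on hub }x\text{ and its arms},\qquad f(2x)=\frac{\cos(\xi/2)\cos(\xi x)}{\cos\vartheta}.$$
The eigenvalue equation holds at every even vertex $2x$, including both ends. At the hubs it holds if
$$\sin^2(\xi/2)=\Sigma_q(u):=\sin^2\vartheta+\tfrac14\sin(2\vartheta)\sum_wT_w(u).\tag{12}$$

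Let $u_*=1-\gamma$, and let $q$ be the largest integer with $\Sigma_q(u_*)\ge1$. Since $\Sigma_q\le(1+1/q)^2\Sigma_{q+1}$, we have $1\le\Sigma_q(u_*)\le(1+1/q)^2$. With (11) this gives
$$c\nu r/L\le q\le C\nu r/(\gamma L).\tag{13}$$
In particular $q\ge N$. By (11) and (13), for $u<u'$,
$$\Sigma_q(u')-\Sigma_q(u)\ge c\,\frac{u'\nu r}{Lq}(u'-u)\ge c\gamma(u'-u)^2.\tag{14}$$
So (12) has solutions $0=u_0<u_1<\dots<u_{N-1}<u_*$, and each $\lambda(u_j)$ is an eigenvalue.

Now impose Dirichlet conditions at the $N$ hubs. Each arm carries the positive supersolution $\psi(\bar u)$, so its least eigenvalue is at least $\lambda(\bar u)$. Each even vertex of the path has eigenvalue $1$. Interlacing gives $\lambda_{N+1}\ge\lambda(\bar u)$.

Hence $\lambda_{j+1}=\lambda(u_j)$ for $0\le j<N$, and these eigenvalues are simple. Moreover,
$$\frac{\lambda_N}{\lambda_{N+1}}\le\Big(\frac{1-\gamma}{1-\gamma/4}\Big)^2\big(1+O(L^{-2})\big)\le1-\gamma .$$
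This proves assertion 2.

For a vertex of an arm, the anchor profile is equivalent to the pair consisting of its hub and its distance from that hub. Thus $D(G,\mathcal A)\le CNLq$, while $n\asymp N\nu rLq$. With (13), this proves assertion 1.

*Step 4: energies near a test point.* By (14),
$$u_{j+k}-u_j\le C\sqrt{k/(\gamma N)},\qquad u_*-u_{N-1}\le C/\sqrt{\gamma N}.$$
Every test point $y_k$ lies in $[1/8,u_*-\gamma/2]$. It therefore has a *window* of $L^5$ consecutive indices $j\in\{1,\dots,m\}$ with $|u_j-y_k|\le L^{-5}$.

Let $\Omega(u)=\sum\deg(v)\psi_v(u)^2$, summed over one hub and its arms. By (10), $q\le\Omega\le C\gamma^{-2}n/N$. For $j\ge1$, the eigenfunction of Step 3 satisfies
$$\sum_v\deg(v)f(v)^2=\tfrac N2\,\Omega(u_j)+O(N).$$
By (10), both $\log\psi_v$ and $\log\Omega$ are $C\gamma^{-2}$-Lipschitz.

Let $v$ be a vertex of degree two in an arm of hub $x$, and put $\beta_x=(2x-1)/(2N)$. Throughout the window of $y_k$ we obtain
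$$X_m(v)_j=\big(1+O(L^{-4})\big)\,\frac{4n\,\psi_v(y_k)^2}{N\,\Omega(y_k)}\,\cos^2(\pi j\beta_x).\tag{15}$$
The fraction in (15) is at least $c\gamma^2$.

*Step 5: good hubs.* Call hub $x$ *bad* if $|\beta_x-p/d|\le1/(dL^5)$ for some integers $p$ and $1\le d\le L^4$, and *good* otherwise. The number of bad hubs is at most
$$\sum_{d\le L^4}(d+1)\Big(\frac{2N}{dL^5}+1\Big)=O(N/L).$$
For a good hub, Dirichlet's approximation theorem gives a reduced fraction satisfying the same inequality with $L^4<d\le L^5$. Any $d$ consecutive multiples of $\beta_x$ then come within $1/d$ of every point of a translate of $\frac1d\mathbb Z/\mathbb Z$. So, in every window, the points $j\beta_x$ meet each arc of $\mathbb R/\mathbb Z$ longer than $3L^{-4}$.

Call a vertex *regular* if it has degree two, lies on a leg at a good hub, and has distance $t\ge qL^{3/4}$ from its fork. All but a fraction $O(L^{-1/4})$ of the vertices are regular.

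*Step 6: separation.* Let $v\ne v'$ be regular vertices with the same anchor profile. They have the same hub and the same $t$. Their types and leg lengths satisfy $(w,\ell)\ne(w',\ell')$.

- If $\ell=\ell'$, then $\psi_v/\psi_{v'}=H_{w'}/H_w$. By Lemma 8, $|H_w-H_{w'}|\ge cL^{-5/2}$ at some test point.
- If $\ell\ne\ell'$, use the test point $1/8$. There the numerators in (9) lie in $[1,2]$ and differ by at least $cL^{-5/4}$, while $|H_w-H_{w'}|\le CrL^{-7/4}$.

In both cases, after possibly exchanging the two vertices, some test point satisfies
$$\log\psi_v(y_k)-\log\psi_{v'}(y_k)\ge L^{-3}.$$
By (15) there is $A\ge c\gamma^2$ such that, throughout its window,
$$X_m(v')_j\le A\cos^2(\pi j\beta_x),\qquad X_m(v)_j\ge(1+L^{-3})A\cos^2(\pi j\beta_x).$$

If $c_0$ is small enough, then $\eta\le A/2$, so some multiple $b$ of $\eta$ lies in $[A/2,A]$. The interval
$$\Big[\frac b{(1+L^{-3})A},\ \frac bA\Big)\subseteq[0,1]$$
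has length at least $L^{-3}/4$. Its preimage under $s\mapsto\cos^2\pi s$ contains an arc of length at least $L^{-3}/(4\pi)$. By Step 5, some $j$ in the window has $j\beta_x$ in this arc. For that index,
$$X_m(v')_j<b\le X_m(v)_j ,$$
so $Z_{m,\eta}(v)\ne Z_{m,\eta}(v')$.

Thus $F$ is injective on the regular vertices, and $\operatorname{Err}^*(F)=O(L^{-1/4})=O(m^{-1/64})$. This proves assertion 3. ∎

### C. Proof of the Two-Sided Criterion

For the first assertion of Corollary 1, apply Theorem 6 with $\delta=\exp(-c_1(\log n)^s)$. For large $n$, (1) gives $\mathcal B\le C'c_1^{1/s}\log n$, where $C'$ depends only on the fixed parameters. If $c_1$ is small, this is at most $(\varepsilon/2)\log n$. Then (2) gives
$$\operatorname{Err}^*(F)\ge1-\delta-n^{-\varepsilon/2}\to1$$
outside a fraction $\delta\to0$ of the bin widths.

For the second assertion, use Theorem 7 with $\gamma=1/2$ in the first regime. In the second, use $\gamma=m^{-1/200}$ and $\eta_0=c_0\gamma^2/2$. In both cases $\log n\asymp(\log m)^{1/s}$ and $D(G,\mathcal A)\le n^{1/2+o(1)}$, and the error tends to zero for every $\eta\le2\eta_0$. ∎
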